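# SHARP SUBOPTIMALITY BOUNDS FOR COST-RATE HEURISTICS IN BAYESIAN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Glazebrook, Bailey and Whitaker showed that cost-rate heuristics become Bayes optimal as the prior variance $v$ tends to zero. When the first stage has $r$ decisions, their bound on the loss has order $\rho^{r/2}\sqrt v$, where $\rho$ bounds the expected discount factor between decisions. We show that the worst-case loss has exact order $H\rho^r\min\{1,\sqrt{Hv},(H+r)v\}$, where $H=1/(1-\rho)$. The implied constants are absolute when $\rho\ge 1/2$. The upper bound extends to arbitrary parameter spaces, unbounded costs and history-dependent stage lengths. We deduce how long the first stage must be to guarantee a given accuracy. A loss of order $v$ already occurs in a fixed model of preventive maintenance.

**KEY WORDS:** Bayesian sequential decision problem; cost rate; Hellinger distance; replacement policy; semi-Markov decision process.

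## 1. INTRODUCTION

Bayes optimal policies for discounted semi-Markov decision processes can seldom be computed, because the state of the dynamic program is a posterior distribution. The forwards induction of Gittins (1989) avoids the backward recursion by repeatedly minimizing cost per unit of discounted time. See also Glazebrook and Gittins (1993). Glazebrook, Bailey and Whitaker (1991), henceforth GBW, simplified this procedure by fixing the number of decisions in each stage before minimizing. They called the resulting policies *cost-rate heuristics*.

Theorem 9 of GBW concerns a real parameter with bounded Fisher information. It states that the excess Bayes cost, or *loss*, of a heuristic with fixed stage lengths vanishes with the prior variance $v$. For stage lengths $r,1,1,\dots$ their argument gives the bound
$$k\rho^{r/2}\sqrt v, \tag{1}$$
where $k$ is an unspecified constant depending on the model. They ask how small $r$ may be if a prescribed accuracy is to be met.

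Related work suggests that the square root might be removable. Gittins and Wang (1992) study the learning component of the index of a single bandit arm. For Markov decision processes with independent Dirichlet priors, Kolter and Ng (2009) show that a bonus of order $1/n$ after $n$ observations covers the value of further learning. For general priors, Sorg, Singh and Lewis (2010) use a bonus proportional to the posterior standard deviation and compare with the true model. De Lara and Gossner (2020) bound the value of information in a single decision by the expected movement of the posterior. These results do not cover cost-rate heuristics. In the semi-Markov setting the discounting itself depends on the parameter, so that a cost rate averages over a distorted posterior, and the distortion changes with the policy.

We determine the worst-case loss. Write $H=1/(1-\rho)$, and normalize the Fisher information and the scale of the costs (Condition 2 below) to one. Then the worst-case loss lies between
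$$\frac{\rho^{r+2}}{300}\,\Psi\quad\text{and}\quad 864\,\rho^{r-1}\Psi,\qquad\text{where}\quad \Psi=H\min\{1,\sqrt{Hv},(H+r)v\}. \tag{2}$$
This improves on (1) in the following ways:

(i) $\sqrt v$ is replaced by $v$ and, at the same time, $\rho^{r/2}$ by $r\rho^r$.

(ii) The dependence on $v$, $r$ and $H$ is jointly best possible. In particular, the factor $r$ is needed.

(iii) The upper bound holds on any parameter space, without differentiability, once $v$ is replaced by a Hellinger measure of spread. It does not involve the number of actions, and the later stage lengths may depend on the history in any way.

Section 2 describes the model. Section 3 estimates how the controlled process varies with the parameter, and Section 4 uses these estimates to prove the upper bound (Theorem 8). Section 5 gives the lower bound (Theorem 9) and answers the question about $r$ in the worst case. Section 6 treats preventive maintenance.

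## 2. THE MODEL AND ITS COST-RATE HEURISTICS

A decision problem has the following components.

(i) **Parameter.** An unknown $\theta$ lies in a standard Borel space $\Theta$ and has prior $G$. We write $G(\phi)=\int\phi\,dG$.

(ii) **Observations.** At the $n$th decision an action $A_n$ is chosen from a finite set. Given $\theta$, the past and $A_n=a$, the observation $Y_n\in[0,\infty)$ has density $f^a_\theta$ with respect to a fixed $\sigma$-finite measure. The densities are jointly measurable. The next decision is made at time $\tau_n=Y_1+\dots+Y_n$, with $\tau_0=0$.

(iii) **Costs.** The $n$th decision costs $\alpha^{\tau_{n-1}}\hat c(Y_n,A_n)$, where $0<\alpha<1$ and $\hat c\ge0$.

(iv) **Policies.** A policy $\pi$ specifies each $A_n$ as a measurable function of $Y_1,\dots,Y_{n-1}$.

For a single use of action $a$, put
$$c_a(\theta)=E_\theta\hat c(Y,a),\qquad m_a(\theta)=E_\theta\alpha^Y,\qquad \gamma_a(\theta)=\frac{c_a(\theta)}{1-m_a(\theta)}.$$
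Thus $\gamma_a(\theta)$ is the cost of using $a$ for ever. We assume two conditions throughout.

**Condition 1.** There is $\rho\in(0,1)$ such that $m_a(\theta)\le\rho$ for all $a,\theta$. We write $H=1/(1-\rho)$.

**Condition 2.** There is $\kappa>0$ such that $c_a(\theta)\le\kappa$ and $E_\theta\hat c(Y,a)^2\le\kappa^2H$ for all $a,\theta$.

GBW assume that $P_\theta(Y>\delta)>\varepsilon$ for every action and that $\hat c$ is bounded. Our conditions then hold with $\rho=1-\varepsilon+\varepsilon\alpha^\delta$, which is the $\rho$ in (1), and $\kappa=\sup\hat c$.

Let $C_r(\pi,\theta)$ be the expected cost of the first $r$ decisions, $C(\pi,\theta)$ the expected total cost, and $M_r(\pi,\theta)=E_\theta\alpha^{\tau_r}$. Writing $G$ in place of $\theta$ denotes integration over the prior. The optimal cost is $C(G)=\inf_\pi C(\pi,G)$, and the loss of $\pi$ is $C(\pi,G)-C(G)$.

**Definition 1** (after GBW). The minimal $r$-decision cost rate is
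$$\Gamma_r(G)=\inf_\pi\frac{C_r(\pi,G)}{1-M_r(\pi,G)}.$$
A **cost-rate heuristic** runs in stages. At the start of each stage it selects a length $k\ge1$ as a measurable function of the history. It then makes $k$ decisions with a policy attaining $\Gamma_k$ at the current posterior.

The infimum is attained, by the contraction argument in Theorem 1 of GBW.

The Hellinger distance between densities $p$ and $p'$ is $\|\sqrt p-\sqrt{p'}\|_2$. We use two standard facts: this distance does not increase on passing to a statistic, and $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$.

**Definition 2.** Let $h(\theta,\theta')=\max_a\|\sqrt{f^a_\theta}-\sqrt{f^a_{\theta'}}\|_2$. The **spread** of $G$ is
$$D(G)=\inf_{\theta_0\in\Theta}\int h(\theta,\theta_0)^2\,G(d\theta).$$

The first lemma relates the spread to the hypotheses of GBW. Their expansion about the posterior mean implicitly takes $\Theta$ to be an interval.

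**Lemma 1.** Suppose that $Y_n=\Phi(X_n,A_n)$, where, given $\theta$, the $X_n$ are independent with density $f(x,\theta)$. Let $\Theta$ be a convex subset of a Euclidean space, let $f(x,\cdot)$ be continuously differentiable, and let the eigenvalues of the Fisher information matrix be at most $I$. If $E|\theta-E\theta|^2\le v$ under $G$, then $D(G)\le Iv/4$.

**Proof.** Put $f_t=f(\cdot,\theta_0+t(\theta-\theta_0))$, and let $\dot f_t$ be its derivative in $t$. For $0<t<1$, this derivative vanishes wherever $f_t$ does. For $\epsilon>0$, the Cauchy–Schwarz inequality gives
$$\int\big(\sqrt{f_1+\epsilon}-\sqrt{f_0+\epsilon}\big)^2\le\int_0^1\!\!\int_{f_t>0}\frac{\dot f_t^{\,2}}{4f_t}\,dt\le\frac I4|\theta-\theta_0|^2.$$
Let $\epsilon\to0$ and pass to the statistic $\Phi(X,a)$. This gives $h(\theta,\theta_0)^2\le I|\theta-\theta_0|^2/4$. Now take $\theta_0=E\theta$. ∎

## 3. SENSITIVITY TO THE UNKNOWN PARAMETER

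Until the statement of Theorem 8, we scale the costs so that $\kappa=1/H$. Then $0\le\gamma_a\le1$. We write
$$s(\theta,\theta')=\sqrt H\,h(\theta,\theta'),\qquad \mathcal D(G)=HD(G).$$
In this section $\theta$ and $\theta'$ are fixed, the arguments of $h$ and $s$ are omitted, and a prime denotes evaluation at $\theta'$.

We use the familiar interpretation of discounting as termination. Mark each observation $Y_n$, independently, with probability $1-\alpha^{Y_n}$, and let $L$ be the first marked index. Then $P_\theta(L>n)=M_n(\pi,\theta)\le\rho^n$. Given $Y_1,\dots,Y_{n-1}$, the event $L=n$ has probability $\alpha^{\tau_{n-1}}\{1-m_{A_n}(\theta)\}$. Hence
$$C(\pi,\theta)=\sum_aP_\theta(A_L=a)\,\gamma_a(\theta)\in[0,1]. \tag{3}$$

**Lemma 2.** For every action $a$, $|\gamma_a(\theta)-\gamma_a(\theta')|\le4s$.

**Proof.** Drop the index $a$ and put $w=1-m\ge1/H$. Since $\sqrt w$ is the $L^2$ norm of $\sqrt{(1-\alpha^y)f(y)}$,
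$$|\sqrt w-\sqrt{w'}|\le h. \tag{4}$$
By Condition 2, $|c-c'|\le h\,\|\hat c(\sqrt f+\sqrt{f'})\|_2\le2h/\sqrt H$. We may assume that $w\ge w'$. Then
$$|\gamma-\gamma'|\le\frac{|c-c'|}{w}+\gamma'\,\frac{w-w'}{w}\le2\sqrt H\,h+\frac{2h}{\sqrt w}\le4s.\qquad∎$$

The next lemma is a standard calculation with Hellinger integrals; compare Jacod and Shiryaev (1987, Chapter IV).

**Lemma 3.** Consider two laws for a sequence $Z_1,Z_2,\dots$. Let $p_n,p_n'$ be the densities of its first $n$ terms, with $p_0=p_0'=1$. Suppose that, after every history, the two conditional laws of the next term are within Hellinger distance $h_0$. For a bounded stopping time $\sigma$, the Hellinger distance $h_\sigma$ between the two laws of $(Z_1,\dots,Z_\sigma)$ satisfies
$$h_\sigma^2\le h_0^2\sum_{n\ge0}\int_{\{\sigma>n\}}\sqrt{p_np_n'}.$$

**Proof.** Let $\beta_n$ be the affinity $\int\sqrt{pp'}$ of the two laws stopped at $\sigma\wedge n$. Every conditional affinity is at least $1-h_0^2/2$, so
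$$\beta_n-\beta_{n+1}\le\tfrac12h_0^2\int_{\{\sigma>n\}}\sqrt{p_np_n'}.$$
Sum over $n$, noting that $\beta_0=1$ and that $h_\sigma^2=2(1-\beta_n)$ for large $n$. ∎

Parts (b) and (c) of the following lemma control the denominator of a cost rate multiplicatively, whatever the length of the stage. Part (c) is related to the one-sided chain rule for Hellinger distance of Jayram (2009).

**Lemma 4.** Fix a policy and a stopping time $T\ge1$ of the observations, and put $W(\theta)=P_\theta(L\le T)$. Then

(a) $\sum_a|P_\theta(A_L=a)-P_{\theta'}(A_L=a)|\le2s$;

(b) $|\log W(\theta)-\log W(\theta')|\le2s$;

(c) $W(\theta')\le(4+8s^2)\,W(\theta)$.

**Proof.** Let $Z_n$ consist of $Y_n$ and its mark. The marking does not depend on the parameter, so Lemma 3 applies with $h_0=h$.

(a) For $\sigma=L\wedge k$ we have $h_\sigma^2\le h^2\sum_n\rho^n=s^2$. The stopped laws are therefore within $L^1$ distance $2s$. Apply this to the events $\{A_L=a,\ L\le k\}$ and let $k\to\infty$.

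(b) Here and in (c) we may assume that $T$ is bounded, by monotone convergence. Note that $W\ge1/H$. Condition 1 gives $P_\theta(L=n+1\le T)\ge P_\theta(L\wedge T>n)/H$, so
$$\sum_{n\ge0}P_\theta(L\wedge T>n)\le HW(\theta). \tag{5}$$
Take $\sigma=L\wedge T$. Lemma 3, the Cauchy–Schwarz inequality and (5) give
$$(\sqrt W-\sqrt{W'})^2\le h_\sigma^2\le s^2\sqrt{WW'}.$$
With $x=|\log(W/W')|$, this says that $2\sinh(x/4)\le s$. Hence $x\le2s$.

(c) Let $\sigma$ be the smaller of $L\wedge T$ and the first $n$ for which $p_n'>4p_n$. On $\{\sigma>n\}$ we have $\sqrt{p_np_n'}\le2p_n$, so Lemma 3 and (5) give $h_\sigma^2\le2s^2W$.

On the event $F=\{p_\sigma'>4p_\sigma\}$ we have $p_\sigma'\le4(\sqrt{p_\sigma'}-\sqrt{p_\sigma})^2$. Thus $P_{\theta'}(F)\le8s^2W$. Outside $F$ we have $\sigma=L\wedge T$ and $p'_\sigma\le4p_\sigma$, so $P_{\theta'}(\{L\le T\}\setminus F)\le4W$. Adding the two bounds proves (c). ∎

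For a long first stage we need an estimate which keeps the full rate of discounting.

**Lemma 5.** Fix a policy and $r\ge1$. For events $F$ determined by $Y_1,\dots,Y_r$, let $Q_\theta(F)=E_\theta(\alpha^{\tau_r};F)$. Then
$$\|Q_\theta-Q_{\theta'}\|_1\le\min\{2\rho^r,\ 9\rho^{r-1}(1+r/H)\,s\}.$$

**Proof.** Both measures have mass at most $\rho^r$. This gives the first bound, and allows us to assume $s\le1$ for the second. Put $t=r/H$ and
$$\tilde f^a_\theta(y)=\frac{\alpha^yf^a_\theta(y)}{m_a(\theta)},\qquad \underline m_a=\min\{m_a(\theta),m_a(\theta')\}.$$
Then $Q_\theta$ has density $\prod_{i\le r}m_{A_i}(\theta)\tilde f_\theta^{A_i}(y_i)$. Define $\underline Q_\theta$ by replacing each $m_{A_i}(\theta)$ with $\underline m_{A_i}$, and define $\underline Q_{\theta'}$ likewise.

Along any sequence of actions write $m_i=m_{A_i}(\theta)=\rho(1-x_i)$, where $0\le x_i\le1$. Then $1-m_i\le1/H+x_i$, and (4) gives
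$$m_i-\underline m_i\le2h\sqrt{1-m_i}+h^2\le2h/\sqrt H+h^2+2h\sqrt{x_i}.$$
The sum $\sum_ix_i\prod_{j\ne i}(1-x_j)$ is the probability of exactly one success in independent trials, and so is at most one. By the Cauchy–Schwarz inequality, $\sum_i\sqrt{x_i}\prod_{j\ne i}(1-x_j)\le\sqrt r$. Therefore
$$\prod_im_i-\prod_i\underline m_i\le\sum_i(m_i-\underline m_i)\prod_{j\ne i}m_j\le\rho^{r-1}(3t+2\sqrt t)\,s.$$
Since $\prod_i\tilde f_\theta^{A_i}(y_i)$ is a probability density, the last expression bounds $\|Q_\theta-\underline Q_\theta\|_1$. By symmetry it also bounds $\|Q_{\theta'}-\underline Q_{\theta'}\|_1$.

It remains to compare $\underline Q_\theta$ with $\underline Q_{\theta'}$. For each action,
$$h^2\ge\Big\|\sqrt{m\tilde f}-\sqrt{m'\tilde f'}\Big\|_2^2=(\sqrt m-\sqrt{m'})^2+\sqrt{mm'}\,\Big\|\sqrt{\tilde f}-\sqrt{\tilde f'}\Big\|_2^2.$$
Complete $\underline m\tilde f/\rho$ and $\underline m\tilde f'/\rho$ to probability laws by putting the same mass $1-\underline m/\rho$ on an absorbing point. The completed laws are within Hellinger distance $h/\sqrt\rho$. Lemma 3 with $\sigma=r$ now gives
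$$\|\underline Q_\theta-\underline Q_{\theta'}\|_1\le2\rho^rh\sqrt{r/\rho}\le2\rho^{r-1}\sqrt t\,s.$$
The three distances total at most $6\rho^{r-1}(t+\sqrt t)s\le9\rho^{r-1}(1+t)s$. ∎

## 4. PERFORMANCE BOUNDS FOR COST-RATE HEURISTICS

We compare both the heuristic and the optimum with the cost of the best constant action,
$$B(G)=\min_aG(\gamma_a).$$

The square root is removed by the following observation. Let $\theta,\theta'$ be independent with law $G$. The triangle inequality gives $E\,s(\theta,\theta')^2\le4\mathcal D(G)$. For bounded functions $\nu_a$ on $\Theta$, we have $\operatorname{cov}_G(\nu_a,\gamma_a)=\frac12E\{(\nu_a-\nu_a')(\gamma_a-\gamma_a')\}$. Lemma 2 therefore gives
$$\Big|\sum_a\operatorname{cov}_G(\nu_a,\gamma_a)\Big|\le2E\Big\{s(\theta,\theta')\sum_a|\nu_a(\theta)-\nu_a(\theta')|\Big\}. \tag{6}$$
When $\nu_a$ is the probability of selecting $a$, both factors on the right are small. This resembles the bounds on selection bias of Russo and Zou (2016).

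**Theorem 6.** For every prior $G$ and every cost-rate heuristic $\hat\pi$,
$$B(G)-16\mathcal D(G)\le C(G)\le C(\hat\pi,G)\le B(G)+200\mathcal D(G).$$

**Proof.** For any policy $\pi$, put $\nu_a(\theta)=P_\theta(A_L=a)$. By (3), (6) and Lemma 4(a),
$$C(\pi,G)=\sum_aG(\nu_a)G(\gamma_a)+\sum_a\operatorname{cov}_G(\nu_a,\gamma_a)\ge B(G)-16\mathcal D(G).$$
This proves the first inequality, and the second holds by definition.

For the third, fix an action $a$ and a point $\theta_0$. Write $s=s(\theta,\theta_0)$ and $\phi=\gamma_a+200s^2$. Consider a stage of length $k$ which starts from the posterior $G'$. Let $\pi'$ be its policy, $\Gamma=\Gamma_k(G')$ its cost rate, and $W(\theta)=1-M_k(\pi',\theta)$. Let $\tilde E$ denote expectation under the distribution $W\,dG'/G'(W)$. We claim that
$$\Gamma\le\tilde E\phi. \tag{7}$$

Put
$$U(\theta)=1-m_a(\theta)^k,\qquad z(\theta)=\frac{U(\theta)\,W(\theta_0)}{U(\theta_0)\,W(\theta)}.$$
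Using $a$ for $k$ decisions costs $U\gamma_a$. Since $\Gamma$ is minimal,
$$\Gamma\le\frac{G'(U\gamma_a)}{G'(U)}=\frac{\tilde E(z\gamma_a)}{\tilde Ez}\le1. \tag{8}$$
Lemma 4(b), applied to both $U$ and $W$, gives $|\log z|\le4s$. Also
$$U\gamma_a=c_a\sum_{n<k}m_a^n\le1-\rho^k\le U(\theta_0),$$
so Lemma 4(c) gives $z\gamma_a\le4+8s^2$.

Let $S=\tilde Es^2$ and $\bar\gamma=\tilde E\gamma_a$. If $S\ge1/200$, then (7) follows from $\Gamma\le1$. Otherwise, Jensen's inequality gives $\tilde Ez\ge e^{-4\sqrt S}>3/4$. We split
$$\tilde E\{z(\gamma_a-\bar\gamma)\}=\tilde E\{(z-1)(\gamma_a-\bar\gamma)\}$$
according to the size of $s$.

Where $s\le1/4$, we have $|z-1|\le4(e-1)s\le7s$. Lemma 2 gives $\tilde E(\gamma_a-\bar\gamma)^2\le16S$, so by the Cauchy–Schwarz inequality this part contributes at most $28S$. Where $s>1/4$,
$$(z-1)(\gamma_a-\bar\gamma)\le z\gamma_a+1\le5+8s^2\le88s^2.$$
Thus (8) gives $\Gamma-\bar\gamma\le\frac43\cdot116S\le200S$, which proves (7).

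By (7), the expected cost of the stage is $\Gamma\,G'(W)\le G'(W\phi)$. Let $t_j$ be the time at which the $j$th stage ends, with $t_0=0$. Discounting each stage to time zero and summing, we obtain
$$C(\hat\pi,G)\le\sum_{j\ge1}E\big\{(\alpha^{t_{j-1}}-\alpha^{t_j})\,\phi(\theta)\big\}=G(\phi).$$
Take the infimum over $a$ and $\theta_0$. ∎

Let $G_r$ be the posterior after $r$ decisions. The next quantity is the numerator of GBW's speed function, with $B$ in place of the optimal cost.

**Lemma 7.** Write $\mathcal D=\mathcal D(G)$. Under every policy,
$$\big|E[\alpha^{\tau_r}\{B(G_r)-B(G)\}]\big|\le72\rho^{r-1}\min\{\sqrt{\mathcal D},\ (1+r/H)\mathcal D\}.$$

**Proof.** Let $A$ be any action determined by $Y_1,\dots,Y_r$, and put $\nu_a(\theta)=Q_\theta(A=a)$. Then
$$E[\alpha^{\tau_r}\{G_r(\gamma_A)-G(\gamma_A)\}]=\sum_a\operatorname{cov}_G(\nu_a,\gamma_a).$$
By (6) and Lemma 5, the modulus of this sum is at most both $8\rho^r\sqrt{\mathcal D}$ and $72\rho^{r-1}(1+r/H)\mathcal D$.

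If $A$ attains $B(G)$, then $B(G_r)-B(G)\le G_r(\gamma_A)-G(\gamma_A)$. If $A$ attains $B(G_r)$, the reverse inequality holds. These two choices give the result. ∎

We now state the main result, in the original units of cost.

**Theorem 8.** Assume Conditions 1 and 2. Let $\hat\pi$ be any cost-rate heuristic whose first stage has $r$ decisions. Then
$$C(\hat\pi,G)-C(G)\le864\,\kappa H\rho^{r-1}\min\big\{1,\ \sqrt{HD(G)},\ (H+r)D(G)\big\}.$$
Under the hypotheses of Lemma 1, $D(G)$ may be replaced by $Iv/4$.

**Proof.** Again scale the costs so that $\kappa H=1$. Write $\mathcal D=\mathcal D(G)$, $B=B(G)$, $\Gamma=\Gamma_r(G)\in[0,1]$ and $\hat M=M_r(\hat\pi,G)$. For an arbitrary policy $\pi$, write $M=M_r(\pi,G)$. Then $M,\hat M\in[0,\rho^r]$, and
$$C_r(\hat\pi,G)=\Gamma(1-\hat M),\qquad C_r(\pi,G)\ge\Gamma(1-M). \tag{9}$$

By (3) and (9), $C(\hat\pi,G)\le\Gamma+\rho^r(1-\Gamma)$ and $C(\pi,G)\ge\Gamma(1-\rho^r)$. The loss is thus at most $\rho^r$, which suffices if $\mathcal D>1$. From now on let $\mathcal D\le1$. The minimum in the theorem is then
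$$\psi=\min\{\sqrt{\mathcal D},\ (1+r/H)\mathcal D\}\ge\mathcal D.$$

*Case 1: $r<H$.* Here $\rho^{r-1}\ge(1-1/H)^{H-1}\ge1/e$. By Theorem 6 the loss is at most $216\mathcal D\le864\rho^{r-1}\psi$.

*Case 2: $r\ge H$.* Here $\rho^r\le1/2$. Put $\Delta=72\rho^{r-1}\psi$. For every $\theta_0$ and every policy,
$$E\big[\alpha^{\tau_r}G_r\big(s(\cdot,\theta_0)^2\big)\big]=E\big[\alpha^{\tau_r}s(\theta,\theta_0)^2\big]\le\rho^r\,G\big(s(\cdot,\theta_0)^2\big).$$
After its first stage, $\hat\pi$ is a cost-rate heuristic for the prior $G_r$. Apply Theorem 6 at $G_r$, bound $\mathcal D(G_r)$ by $G_r(s(\cdot,\theta_0)^2)$, take expectations, and then take the infimum over $\theta_0$. Together with (9) and Lemma 7, this gives
$$C(\hat\pi,G)-B\le(1-\hat M)(\Gamma-B)+\Delta+200\rho^r\mathcal D, \tag{10}$$
$$C(\pi,G)-B\ge(1-M)(\Gamma-B)-\Delta-16\rho^r\mathcal D. \tag{11}$$

The left side of (10) is at least $-16\mathcal D$. The left side of (11) is zero when $\pi$ repeats the best constant action. Since $1-M$ and $1-\hat M$ are at least $1/2$, it follows that $|\Gamma-B|\le2(\Delta+216\mathcal D)$. Subtracting (11) from (10), we obtain
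$$C(\hat\pi,G)-C(\pi,G)\le\rho^r|\Gamma-B|+2\Delta+216\rho^r\mathcal D\le3\Delta+648\rho^r\mathcal D\le864\rho^{r-1}\psi.$$
Since $\pi$ was arbitrary, the theorem follows. ∎

**Comments.**

1. The errors of the stages in Theorem 6 are weighted by $W$, and these weights telescope. This is why adding up the stages costs no further power of $H$.

2. The proof of Theorem 6 uses only two properties of a stage: it ends at a stopping time, and its cost rate is at most that of repeating $a$ some fixed number of times. Hence any forwards induction policy also has loss at most $216\kappa H^2D(G)$.

## 5. THE WORST-CASE LOSS

Consider all problems which satisfy the hypotheses of Lemma 1 with $\Theta$ a real interval, $I=1$ and prior variance at most $v$, and which satisfy Conditions 1 and 2 with a given $\rho$ and $\kappa=1$. Let $R(r,\rho,v)$ be the supremum, over these problems, of the loss of a cost-rate heuristic with stage lengths $r,1,1,\dots$.

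Our examples have two actions. The *safe* action has fixed duration and cost, reveals nothing, and costs $g$ if used for ever. The *risky* action has characteristics $m(\theta)$ and $\gamma(\theta)$. For any policy, put
$$J_r(\pi)=C_r(\pi,G)-g\{1-M_r(\pi,G)\}=E\sum_{n\le r}\alpha^{\tau_{n-1}}\mathbf 1\{A_n\text{ is risky}\}\,(1-m)(\gamma-g). \tag{12}$$
Call a policy *active* if it takes the risky action within its first $r$ decisions.

Suppose that $J_r(\pi)>0$ for every active policy. Then every cost-rate heuristic with stage lengths at most $r$ takes the safe action for ever. Indeed, a shorter stage can be padded with safe actions without changing (12). So any stage which uses the risky action has cost rate above $g$, and a stage which does not use it leaves the posterior unchanged.

**Theorem 9.** Let $r\ge1$, $0<\rho<1$ and $v>0$, and let $\Psi$ be as in (2). Then
$$\frac{\rho^{r+2}}{300}\,\Psi\le R(r,\rho,v)\le864\,\rho^{r-1}\Psi.$$
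Moreover, in one problem of the class, the lower bound applies to every cost-rate heuristic with stage lengths at most $r$, however ties are broken.

**Proof.** The upper bound follows from Theorem 8. For the lower bound we construct a problem with $\kappa=1/H$, and multiply its costs by $H$ at the end.

*The problem.* Put $\eta=\frac\rho2\min\{1,\sqrt{Hv}\}$, and let $u=\theta\sqrt{\rho H}/2$ range over $[0,\eta]$. Let $X$ take the values $0,1,2$ with probabilities
$$\rho-\frac uH,\qquad\frac1{2H},\qquad\frac{1/2+u}{H}.$$
The first of these is at least $\rho/2$. The Fisher information for $u$ is at most $H^{-2}(2/\rho+2H)\le4/(\rho H)$, so that for $\theta$ is at most one. The prior gives equal mass to $u=0$ and $u=\eta$. The variance of $\theta$ is then $\eta^2/(\rho H)\le v$.

Let $0<\zeta<1/2$. Under the risky action, $\alpha^Y$ equals $1-\zeta$, $\rho\zeta/4$ or $\rho\zeta/2$ according as $X$ is $0$, $1$ or $2$. The cost is one if $X=2$ and zero otherwise. Thus
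$$m\le(1-\zeta)P(X=0)+\rho\zeta/2\le\rho,$$
and the first two moments of the cost are at most $1/H$. The safe action has $\alpha^Y=\rho$ and cost $g/H$, where $g\le1$ is chosen below. Conditions 1 and 2 hold.

*The limit $\zeta=0$.* In this limit the risky action has $(m,\gamma)=(\rho,\frac12)$ at $u=0$ and $(m,\gamma)=(\mu,\frac12+b)$ at $u=\eta$, where
$$\mu=\rho-\frac\eta H,\qquad b=\frac{\eta}{2(1+\eta)}\ge\frac\eta3.$$
Define
$$q_k=\frac{\rho^k-\mu^k}{1-\mu^k},\qquad\omega=\frac{bq_r}4,\qquad g=\frac12+\frac b2+\omega.$$
Using the risky action for ever costs $g-\omega$.

The quantity $1-q_k$ is a positive constant times $\sum_{j<k}\rho^j/\sum_{j<k}\mu^j$. This ratio increases with $k$, because $(\rho/\mu)^j$ increases with $j$. So $q_k\ge q_r$ for $1\le k\le r$, and for these $k$,
$$S_k:=G\big((1-m^k)(\gamma-g)\big)=\frac b4(\rho^k-\mu^k)-\frac\omega2(2-\rho^k-\mu^k)>(1-\mu^k)\Big(\frac{bq_k}4-\omega\Big)\ge0.$$

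At $\zeta=0$, only histories in which every previous risky action gave $X=0$ contribute to (12). Along this path an active policy takes the risky action $k$ times, where $1\le k\le r$. Let $n_j$ be the number of safe actions preceding the $j$th risky one. With $S_0=0$,
$$J_r(\pi)=\sum_{j=1}^k\rho^{n_j}(S_j-S_{j-1})=\sum_{j=1}^{k-1}(\rho^{n_j}-\rho^{n_{j+1}})S_j+\rho^{n_k}S_k>0.$$

*Positive $\zeta$.* Regarded as functions of the observed values of $X$, there are finitely many policies for $r$ decisions. Each $J_r(\pi)$ is continuous in $\zeta$. So for small $\zeta>0$ all the heuristics in question take the safe action for ever. The cost of using the risky action for ever is also continuous in $\zeta$. Hence their loss is at least $0.96\,\omega$ for small $\zeta$.

*The size of $\omega$.* We have $1-\mu^r\le\min\{1,3r/(2H)\}$ and
$$\rho^r-\mu^r\ge\rho^r(1-e^{-\eta r/H})\ge\tfrac12\rho^r\min\{1,\eta r/H\}.$$
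Treating $r\le H$ and $r>H$ separately gives $q_r\ge\frac13\rho^r\min\{1,\eta\max(1,r/H)\}$. Therefore
$$\omega\ge\frac{\rho^r}{36}\min\Big\{\eta,\ \frac{\eta^2}2\Big(1+\frac rH\Big)\Big\}\ge\frac{\rho^{r+2}}{288}\min\{1,\sqrt{Hv},(H+r)v\}.$$
Since $0.96/288=1/300$, multiplying the costs by $H$ completes the proof. ∎

We can now answer, in the worst case, the question of GBW about the length of the first stage.

**Corollary 10.** Let $\rho\ge1/2$, $Hv\le1$, $\epsilon>0$ and $x=H^2v/\epsilon\ge e$. The least $r$ for which $R(r,\rho,v)\le\epsilon$ satisfies
$$r\log(1/\rho)=\log x+\log\min\{\log x,\ (Hv)^{-1/2}\}+O(1),$$
where the error is bounded by an absolute constant.

**Proof.** Put $y=r\log(1/\rho)$, so that $r/H\le y\le2r/H$. Let $y_0\in[1,2\log x]$ be the sum of the two main terms. By Theorem 9, $R/\epsilon$ lies within absolute constant factors of
$$xe^{-y}\min\{1+y,\ (Hv)^{-1/2}\}. \tag{13}$$

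Suppose that (13) is at most $K$, where $K\ge1$. Then $\log x\le y+\log K\le(1+\log K)(1+y)$. Substituting this into (13) gives $e^{y_0-y}\le K(1+\log K)$, which is the required lower bound on $y$.

Conversely, for each $j\ge0$ some integer $r\ge1$ gives $y\in[y_0+j,y_0+j+1]$. For this $r$ we have $1+y\le(j+4)\log x$, so (13) is at most $(j+4)e^{-j}$. A sufficiently large absolute constant $j$ therefore makes $R\le\epsilon$. ∎

**Comment.** For fixed $\rho$ and $v$, as $\epsilon\to0$, this length is asymptotically half of that required by (1).

## 6. A MODEL OF PREVENTIVE MAINTENANCE

In the replacement model of GBW, an action is a planned replacement age $a$, and $Y=\min(X,a)$, where $X$ is the lifetime. A failure costs $c_1\alpha^Y$ and a planned replacement costs $c_2\alpha^Y$, with $c_2<c_1$. Theorem 8 applies with $\kappa=c_1$.

For a two-point prior with masses $p$ and $1-p$, we have $D(G)\le2\min(p,1-p)$. The loss is therefore $O(p(1-p))$, whereas the bounds of GBW for such priors have order $\sqrt{p(1-p)}$.

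The problem constructed for Theorem 9 changes with $r$ and $v$, and it has rare costs as large as $\kappa H$. Our last result gives lower bounds in a fixed replacement model whose costs never exceed $\kappa=1$. Only the prior varies.

**Theorem 11.** For each $\rho\in[1/2,1)$ there is a replacement model with two actions, $c_2<c_1=1$ and Fisher information at most one, which satisfies Condition 1 and has the following properties for every $v>0$.

(a) If $r\le1+H/8$, there is a prior of variance at most $v$ under which every cost-rate heuristic with stage lengths at most $r$ has loss at least
$$\frac{\rho^4}{14400}\,H\min(1,Hv).$$

(b) For every $r\ge1$, there is a prior of variance at most $v$ under which every such heuristic has loss at least
$$\frac{\rho^2}{96}\Big(\frac{\rho^2}{12H}\Big)^r\min(1,v).$$

**Proof.** Take $\alpha=\rho$, and define $x>3$ by $\rho^x=\rho^2/3$. Let $u=\theta\sqrt H/2$ range over $[-\frac12,\frac12]$. The lifetime equals $2$, $3$ or $x$, with probabilities
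$$\frac{1+u}{2H},\qquad\rho,\qquad\frac{1-u}{2H}.$$
The Fisher information for $\theta$ is $1/\{4(1-u^2)\}\le1$.

The risky action is to run to failure. Its expected cost and expected discount factor both equal
$$m=m_0+\frac{\rho^2u}{3H}\le\rho^2,\qquad\text{where}\quad m_0=\rho^4+\frac{2\rho^2}{3H}.$$
The safe action is to replace at age one. Choose $c_2$ so that $g=c_2\rho/(1-\rho)$ equals $m_0/(1-m_0)$. Then $c_2<1$, since $m_0<\rho$.

Put $\eta=\frac12\min\{1,\sqrt{Hv}\}$ and $\lambda=\rho^2\eta/(3H)$. The prior gives mass $p$ to $u=\eta$ and mass $1-p$ to $u=-\eta$, so the variance of $\theta$ is at most $4\eta^2/H\le v$. Let $N_\pm$ be the expected discounted number of risky actions among the first $r$ decisions when $u=\pm\eta$. Then (12) becomes
$$J_r(\pi)=\frac{\lambda}{1-m_0}\{pN_+-(1-p)N_-\},\qquad\text{with}\quad\frac\lambda{1-m_0}\ge\frac{\lambda H}4. \tag{14}$$
The inequality holds because $1-m_0\le1-\rho^4\le4/H$. With $r=\infty$, the same formula gives $C(\pi,G)-g$.

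(a) We show by induction on $r$ that every policy satisfies
$$N_-\le\{1+(r-1)\lambda\}N_+. \tag{15}$$
This is clear for $r=1$, and the inductive step is immediate if the first action is safe.

Suppose the first action is risky. Let $P_\pm(y)$ be the probability of the lifetime $y$, and let $N^y_\pm\le r-1$ refer to the continuation after $y$. The difference $P_-(y)-P_+(y)$ is positive only at $y=x$, where $\rho^x\{P_-(x)-P_+(x)\}=\lambda$. Hence
$$N_-\le1+(r-1)\lambda+\sum_y\rho^yP_+(y)N_-^y.$$
Since $N_+=1+\sum_y\rho^yP_+(y)N_+^y$, the inductive hypothesis gives (15).

Choose $p/(1-p)=1+\lambda H/6$. As $\lambda H\le1/6$, we have $1-p>0.49$. Since $r-1\le H/8$, (14) and (15) show that $J_r>0$ for all active policies. The heuristics therefore cost $g$.

Now consider the policy which runs to failure until a lifetime of $2$ is first seen, and takes the safe action thereafter. Over the infinite horizon,
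$$\frac1{N_\pm}=1-\rho^4-\frac{\rho^2(1\mp\eta)}{6H}\le\frac4H.$$
Thus $N_-/N_+=1+\lambda N_-\ge1+\lambda H/4$. By (14), this policy costs less than $g$ by at least
$$\frac{\lambda H}4\cdot0.49\cdot\frac H4\cdot\frac{\lambda H}{12}\ge\frac{H(\lambda H)^2}{400}=\frac{\rho^4H\min(1,Hv)}{14400}.$$

(b) Among the finitely many active policies for $r$ decisions, let $\pi$ maximize $N_-/(N_++N_-)$, and call the maximum $p_r\in(0,1)$. By (14), the heuristics cost $g$ whenever $p>p_r$.

Take $p=p_r$, so that $J_r(\pi)=0$. By (12), $J_r(\pi)$ is a sum over the histories at which $\pi$ takes the risky action. Each term is a positive multiple of $2p'-1$, where $p'$ is the posterior mass of $u=\eta$. So $p'\le1/2$ at one of these histories.

Extend that history to $r$ decisions by following $\pi$ and letting every further risky action yield the lifetime $x$. There is at least one such action, and each multiplies the posterior odds on $u=\eta$ by $(1-\eta)/(1+\eta)$. At the end, therefore, $2p'-1\le-\eta$. The probability of the whole history, multiplied by its discount factor, is at least $\{\rho^2/(12H)\}^r$.

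Define a new policy which follows $\pi$ for $r$ decisions, takes one further risky action after this particular history, and is otherwise safe. It costs less than $g$ by at least
$$\Big(\frac{\rho^2}{12H}\Big)^r\frac{\lambda H\eta}4\ge\frac{\rho^2}{48}\Big(\frac{\rho^2}{12H}\Big)^r\min(1,v).$$
Its cost is continuous in $p$, so at least half of this saving remains for $p$ slightly above $p_r$. ∎

**Comments.**

1. By part (b), the loss of heuristics with bounded stage lengths need not be $o(v)$, even when the model is held fixed as in Theorem 9 of GBW.

2. Joint sharpness in $r$, $H$ and $v$ refers to the normalization in Condition 2. Suppose instead that costs are normalized by $\hat c\le1$. Theorem 8 is then still sharp in $r$ and $v$ for each fixed $\rho$, by the example of Theorem 9 before its costs are multiplied by $H$. By part (a), it is also sharp in $H$ and $v$ when $\rho\ge1/2$ and $r\le1+H/8$, a range which includes the cost-rate myopic policy. Under this second normalization we have not determined the dependence on $H$ for longer first stages.

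3. We have not tried to optimize the numerical constants.

## REFERENCES

De Lara, M. and Gossner, O. (2020) Payoffs-beliefs duality and the value of information, *SIAM J. Optim.*, **30**, 464–489.

Gittins, J. C. (1989) *Multi-armed Bandit Allocation Indices*, Wiley.

Gittins, J. C. and Wang, Y.-G. (1992) The learning component of dynamic allocation indices, *Ann. Statist.*, **20**, 1625–1636.

Glazebrook, K. D., Bailey, M. P. and Whitaker, L. R. (1991) *Cost Rate Heuristics for Semi-Markov Decision Processes*, Report NPS OR-91-17, Naval Postgraduate School, Monterey, California.

Glazebrook, K. D. and Gittins, J. C. (1993) The performance of forwards induction policies, *Stoch. Proc. Appl.*, **46**, 301–326.

Jacod, J. and Shiryaev, A. N. (1987) *Limit Theorems for Stochastic Processes*, Springer.

Jayram, T. S. (2009) Hellinger strikes back: a note on the multi-party information complexity of AND, in *Proc. APPROX-RANDOM 2009*, Springer.

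Kolter, J. Z. and Ng, A. Y. (2009) Near-Bayesian exploration in polynomial time, in *Proc. 26th International Conference on Machine Learning*.

Russo, D. and Zou, J. (2016) Controlling bias in adaptive data analysis using information theory, in *Proc. 19th International Conference on Artificial Intelligence and Statistics*.

Sorg, J., Singh, S. and Lewis, R. L. (2010) Variance-based rewards for approximate Bayesian reinforcement learning, in *Proc. 26th Conference on Uncertainty in Artificial Intelligence*; arXiv:1203.3518.
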